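# The cost of sufficient model reductions in matrix-free equality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The inexact Newton method of Byrd, Curtis and Nocedal accepts a step only if it reduces a model of an exact penalty function by a multiple of the constraint violation. We determine how much linear algebra this requirement costs. Consider smooth nonconvex problems of high dimension with linear constraints of condition number at most $\chi\ge2$. Every matrix-free monotone line search method that enforces the requirement, with nondecreasing penalty parameters, needs $\Omega(\chi\varepsilon^{-2}\log(1/\varepsilon))$ Jacobian products in the worst case to reach a sufficiently small first-order error $\varepsilon$. This holds for any inner solver, even with randomization and unlimited memory. If the violation enters the requirement with a power $p\in[1,2]$, the optimal cost for fixed problem constants is $\Theta(\varepsilon^{-2}(1+(2-p)\log(1/\varepsilon)))$. Thus squaring the violation removes the logarithm, and no smaller power does. The upper bound covers nonlinear constraints with uniformly full rank Jacobians and a feasible starting point. It is attained by a method that deliberately steps away from the feasible set.

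**Keywords** Constrained optimization · Nonconvex programming · Inexact Newton methods · Exact penalty functions · Oracle complexity

**Mathematics Subject Classification** 49M37 · 65K05 · 90C26 · 90C30 · 90C60

## 1 Introduction

We study the work needed to find an approximate first-order point of

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t. } c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^t$ are smooth, and the constraint Jacobian is available only through products with vectors.

Byrd, Curtis and Nocedal [2], building on [1], proposed a line search method for this setting, called Algorithm INS. Its central requirement, the Model Reduction Condition, decides when an iterative solver for the Newton equations may stop. They prove global convergence but do not bound the work. Bounds on the number of outer iterations have since been obtained for related methods [6,11,13]. In particular, Smee and Roosta [13] prove an $O(\varepsilon^{-2})$ bound that allows both inexact steps and negative curvature. The purpose of inexactness, however, is to save *inner* iterations. We ask how many can be saved by any method that obeys the Model Reduction Condition.

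The closest results concern linear constraints with condition number $\chi$. Sun and Hong [14] proved a lower bound of order $\chi\varepsilon^{-2}$ for first-order methods obeying a linear span rule, and gave an essentially matching algorithm. Liu, Lin and Xu [9] extended the lower bound to composite problems. They also note that the projected gradient method, with every projection computed to accuracy $\mathrm{poly}(\varepsilon)$, costs $O(\chi\varepsilon^{-2}\log(1/\varepsilon))$ products. One might expect adaptive termination tests to remove this logarithm.

We show that the Model Reduction Condition prevents this, and we identify the term responsible. We let the constraint violation enter the condition with a power $p\in[1,2]$, so that [2] corresponds to $p=1$. Our lower bounds apply in sufficiently high dimension to monotone line search methods that never decrease the penalty parameter and that differentiate $f$ only at their iterates. For the normalized problems of Assumption 1 below, which have a feasible starting point, we prove the following.

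- For $p=1$ and small $\varepsilon$, every such method needs $\Omega(\chi\varepsilon^{-2}\log(1/\varepsilon))$ Jacobian products, even with linear constraints (Theorem 4.1). No span rule is assumed, and randomization is allowed. An instance of Algorithm INS attains the bound.
- For fixed problem constants, the optimal cost is $\Theta(\varepsilon^{-2}(1+(2-p)\log(1/\varepsilon)))$, uniformly in $p$, provided the initial penalty parameter is at most $3\chi$ (Theorem 5.2). This includes nonlinear constraints. In particular, monotone descent on the exact penalty function is compatible with $O(\varepsilon^{-2})$ work.
- For $p=1$, a fixed initial penalty parameter and $\chi$ of order $1/\varepsilon$, the loss is polynomial. The condition forces $\Omega(\varepsilon^{-3})$ products on problems with bounded multipliers that a quadratic penalty method solves with $O(\varepsilon^{-5/2}\log(1/\varepsilon))$ (Corollary 4.2).

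The lower bounds do not assume that the iterates are nearly feasible. They rest on the observation that the Model Reduction Condition limits how much the vector $c(x_k)$ can *vary* during a run.

In Sect. 2 we define the problems and methods, and in Sect. 3 we bound this variation. The lower bound is proved in Sect. 4. A matching algorithm is developed and analyzed in Sect. 5, and Sect. 6 discusses the scope of the results.

## 2 An outline of the setting

Let $g$ be the gradient of $f$ and $A$ the Jacobian of $c$. We call $(x,\lambda)$ an *$\varepsilon$-solution* if $\|g(x)+A(x)^\top\lambda\|\le\varepsilon$ and $\|c(x)\|\le\varepsilon$. For $\chi\ge2$ and $M\ge0$, let $\mathcal P(\chi,M)$ consist of the problems, of any dimensions, that satisfy the following.

**Assumption 1** The functions $f$ and $c$ are twice continuously differentiable, and for all $x,x'$:

(a) $\|\nabla^2f(x)\|\le1$, $f(0)-\inf f\le1$ and $c(0)=0$.

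(b) $A(x)$ has full row rank, with singular values in $[1/\chi,1]$.

(c) $\|A(x)-A(x')\|\le M\|x-x'\|$.

A *matrix-free method* learns about the problem through four kinds of *calls*:

1. a value $f(x)$;
2. a product $A(x)v$ or a value $c(x)$, either of which we count as a *Jacobian product*;
3. a product $A(x)^\top y$;
4. the naming of a new *iterate* $x_k$, which returns $g(x_k)$ and the full Hessians of $f$ and of the constraints at $x_k$.

The first iterate is $x_0=0$. The method may know $\chi$, $M$ and $\varepsilon$, use random bits, and perform any measurable computation between calls. It may return any pair $(x,\lambda)$.

We now recall the acceptance tests of [2]. A primal–dual step $(d_k,\delta_k)$, computed with a Hessian approximation $W_k$, has residuals

$$\rho_k=W_kd_k+g_k+A_k^\top(\lambda_k+\delta_k),\qquad r_k=c_k+A_kd_k .$$

The merit function is $\phi(x;\pi)=f(x)+\pi\|c(x)\|$. Define

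$$\Delta m_k(d_k;\pi)=-g_k^\top d_k+\pi(\|c_k\|-\|r_k\|),\qquad E_k=\max\{\|c_k\|,\|r_k\|-\|c_k\|\}.$$

**Model reduction condition of order $p$.** Given $\theta>0$, $\sigma\in(0,1)$ and $p\in[1,2]$, the step satisfies

$$\Delta m_k(d_k;\pi_k)\ge\max\{\tfrac12d_k^\top W_kd_k,\ \theta\Upsilon_k\}+\sigma\pi_kE_k^{\,p}. \tag{2.1}$$

Here $\Upsilon_k\in[0,\|d_k\|^2]$ is an upper bound on the squared norm of the component of $d_k$ in the null space of $A_k$.

Every step of Algorithm INS satisfies (2.1) with $p=1$. Its Termination Test I accepts a step if this holds with the current penalty parameter and, for a given $\kappa\in(0,1)$,

$$\|(\rho_k,r_k)\|\le\kappa\|(g_k+A_k^\top\lambda_k,\ c_k)\|. \tag{2.2}$$

Our lower bound uses only a part of these requirements.

**Definition** Fix $\sigma,\eta\in(0,1)$ and $\pi_{-1}>0$. A matrix-free method has *order $p$* if its iterates always satisfy $x_{k+1}=x_k+\alpha_kd_k$ for some steps $d_k$, steplengths $\alpha_k\in(0,1]$ and parameters $\pi_{-1}\le\pi_0\le\pi_1\le\cdots$ such that

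$$\Delta m_k(d_k;\pi_k)\ge\sigma\pi_kE_k^{\,p}, \tag{2.3}$$

$$\phi(x_{k+1};\pi_k)\le\phi(x_k;\pi_k)-\eta\alpha_k\Delta m_k(d_k;\pi_k). \tag{2.4}$$

The line search in [2] uses the directional derivative $D\phi(d_k;\pi_k)$. Since this is at most $-\Delta m_k(d_k;\pi_k)$, that line search implies (2.4). Hence every matrix-free implementation of Algorithm INS has order 1, whatever its inner solver, Hessian modifications or reuse of earlier Krylov spaces.

*Notation.* Norms are Euclidean. A subscript $k$ denotes evaluation at $x_k$. We write $e_i$ for the $i$th coordinate vector and $\Pi_Y$ for the orthogonal projector onto a subspace $Y$.

## 3 Model reductions and the path of the constraint values

On a hard nonconvex problem, a method takes about $\varepsilon^{-2}$ steps of length about $\varepsilon$. A solve of fixed relative accuracy changes $c$ by an amount of order $\varepsilon$ at each step. The $p$th powers of these changes then sum to about $\varepsilon^{p-2}$. Our first lemma shows that a method of order $p<2$ cannot afford this. The rescaled merit function in its proof is a standard device; see, e.g., [5].

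**Lemma 1** *Let a method of order $p$ be applied to a problem in $\mathcal P(\chi,0)$. Then $\|c_k\|\le1/\pi_{-1}$ for all $k$, and for any indices $k_1<k_2<\cdots$,*

$$\sum_i\|c_{k_{i+1}}-c_{k_i}\|^p\le V\triangleq\frac{48}{\sigma\eta\pi_{-1}}. \tag{3.1}$$

*Proof* Let $\psi_k=(f_k-\inf f)/\pi_{k-1}+\|c_k\|$. Since $\pi_k\ge\pi_{k-1}$, conditions (2.3) and (2.4) give $\psi_{k+1}\le\psi_k-\sigma\eta\alpha_kE_k^p$. As $\psi_0\le1/\pi_{-1}$, we obtain the bound on $\|c_k\|$ and

$$\sum_k\alpha_kE_k^p\le1/(\sigma\eta\pi_{-1}).$$

The constraints are linear, so $c_{k+1}=c_k+\alpha_k(r_k-c_k)$. Also $\|c_k\|\le E_k$ and $\|r_k\|\le2E_k$. Thus the segment from $c_k$ to $c_{k+1}$ has length at most $3\alpha_kE_k$ and lies within distance $2E_k$ of the origin. The polygonal path $\Gamma$ through $c_0,c_1,\dots$ therefore satisfies

$$\int_\Gamma\|c\|^{p-1}\,ds\le3\cdot2^{p-1}\sum_k\alpha_kE_k^p\le\frac6{\sigma\eta\pi_{-1}},$$

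where $s$ is arc length.

Consider an arc of $\Gamma$ whose endpoints are a distance $l$ apart. Its length is at least $l$, and one of its endpoints has norm at least $l/2$. Integrating from that endpoint, the arc contributes at least

$$\int_0^{l/2}(l/2-s)^{p-1}ds=(l/2)^p/p\ge l^p/8.$$

Summing over the arcs between consecutive indices $k_i$ proves (3.1). □

## 4 A lower bound on the number of Jacobian products

We construct problems on which about $\varepsilon^{-2}$ directions must be discovered in turn. Moving along a new direction after only $m$ Jacobian products will change $c$ by at least a multiple of $(\varepsilon/\chi)e^{-4m/\chi}$.

The objective is the chain function of Carmon, Duchi, Hinder and Sidford [4], whose use of random rotations follows [15]. Our constraints are inspired by the path graphs in [12,14] and by the geometrically decaying solution of Nesterov's quadratic example [10]. We place an independent rotation on every edge of the path.

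Let $\Psi(s)=0$ for $s\le1/2$ and $\Psi(s)=\exp(1-(2s-1)^{-2})$ otherwise. Let $\Phi(s)=\sqrt e\int_{-\infty}^se^{-\tau^2/2}d\tau$ and

$$h(z)=-\Phi(z_1)+\sum_{i=2}^T\big[\Psi(-z_{i-1})\Phi(-z_i)-\Psi(z_{i-1})\Phi(z_i)\big].$$

For orthonormal $u_1,\dots,u_T\in\mathbb R^D$, set $R=230\sqrt T$, $\varrho(y)=y/\sqrt{1+\|y\|^2/R^2}$ and

$$F(y)=h\big(u_1^\top\varrho(y),\dots,u_T^\top\varrho(y)\big)+\tfrac1{10}\|y\|^2 .$$

**Lemma 2** ([4, Sect. 5]) *There is an absolute constant $\ell\ge1$ such that $\|\nabla^2F\|\le\ell$ everywhere. Moreover, $F(0)-\inf F\le12T$, and $\|\nabla F(y)\|>1/2$ whenever $|u_T^\top\varrho(y)|<1/2$.*

Let $a=1/(3\cdot10^5\ell)$ and $0<\varepsilon\le a$. With $V$ from (3.1), put

$$\bar\varepsilon=4\ell\varepsilon,\qquad T=\Big\lfloor\frac1{192\,\ell\varepsilon^2}\Big\rfloor,\qquad q=\frac{\chi-1}{\chi+1},\qquad\gamma=\frac1{3\sqrt\chi},$$

$$\Lambda=\frac{\varepsilon}{4\chi}\Big(\frac T{4V}\Big)^{1/p},\qquad J=\max\Big\{1,\Big\lceil\frac{\log\Lambda}{\log(1/q)}\Big\rceil\Big\}.$$

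Note that $T\ge4$ and $\gamma\le1/3\le q$.

Let $U_0,\dots,U_J$ be independent, uniformly distributed orthogonal $D\times D$ matrices, with $D$ to be chosen. Set $u_i=U_0e_i$. For $x=(x^0,\dots,x^J)$ with blocks in $\mathbb R^D$, define $c(x)=Ax$ and

$$f(x)=\frac{\bar\varepsilon^2}{\ell}F(x^0/\bar\varepsilon),\qquad(Ax)^j=\frac{x^j-q_jU_jx^{j-1}}{1+q}\quad(1\le j\le J), \tag{4.1}$$

where $q_1=\gamma$ and $q_j=q$ for $j\ge2$.

Assumption 1(a) follows from Lemma 2 and the choice of $T$. The matrix $(1+q)A$ differs by at most $q$ in norm from a matrix with orthonormal rows. Its singular values thus lie in $[1-q,1+q]$, and so the problem belongs to $\mathcal P(\chi,0)$.

Only the block $g^0$ of the gradient is nonzero. The null vector $z$ of $A$ with $z^0=g^0$ satisfies $\|z\|^2\le(1+\gamma^2/(1-q^2))\|g\|^2\le\frac{10}9\|g\|^2$. Taking the inner product with $z$ gives

$$\|g(x)+A^\top\lambda\|\ge\tfrac12\|g(x)\|\quad\text{for all }x,\lambda. \tag{4.2}$$

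Say that $x$ *activates* $u_i$ if $|u_i^\top\varrho(x^0/\bar\varepsilon)|\ge1/2$. In that case

$$|u_i^\top x^0|\ge\max\{\bar\varepsilon/2,\ \|x^0\|/(2R)\}. \tag{4.3}$$

Since $g^0=4\varepsilon\nabla F(x^0/\bar\varepsilon)$, Lemma 2 and (4.2) show that every $\varepsilon$-solution activates $u_T$.

To track what a method knows, fix its random bits and a budget of $N$ calls. We answer these calls in *rounds*. In a round, each $U_j$ is probed at most once, either *forward* (revealing $U_jv$) or *backward* (revealing $U_j^\top v$). The vectors $v$ are determined by earlier rounds.

- A Jacobian product is answered by a *forward round*, which probes $U_1,\dots,U_J$ forward.
- A product with $A^\top$, or a value of $f$, is answered by one round of backward probes.
- At an iterate $x$, one round first reveals $U_0^\top x^0$. Let $i$ be the largest index such that $x$ activates $u_i$, with $i=0$ if there is none. If some of $u_1,\dots,u_{\min\{i+1,T\}}$ have not yet been *released*, we perform an *extra* forward round to compute $Ax$. We then release the missing vectors in order, one per round, by probing $U_0e_l$.

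Near such an iterate, $f$ does not involve $u_{i+2},\dots,u_T$, by the definition of $\Psi$. The rounds therefore determine all answers given to the method. There are at most $K=N+2T$ rounds.

Define $u_i^j=U_j\cdots U_0e_i$ for $0\le j\le J$, and $u_i^{-1}=e_i$. Call the pair $(i,j)$ *hidden* if $u_i$ has not been released, or if fewer than $j$ forward rounds have occurred since its release. Set

$$\xi=\min\{1/(4R),\ \pi_{-1}\varepsilon q^J/(24\chi)\}.$$

The next lemma states that the method cannot aim at a hidden vector.

**Lemma 3** *If $D$ is large enough, the following holds with probability at least $9/10$. Let $v$ be an iterate, the returned point $x$, or the vector $Ax$ of an extra round. If $(i,j)$ is hidden when $v$ is named or computed, and $v$ has a block $v^j$, then*

$$|(u_i^j)^\top v^j|\le\xi\|v^j\|. \tag{4.4}$$

*Proof* Let $S_j(\tau)$ be the span of the inputs of the forward probes and the outputs of the backward probes of $U_j$ in the first $\tau$ rounds. Let $\hat S_j(\tau)=U_jS_j(\tau)$ and

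$$\nu_i^j(\tau)=\|\Pi_{\hat S_j(\tau)}u_i^j\|=\|\Pi_{S_j(\tau)}u_i^{j-1}\|.$$

If a uniformly distributed isometry is conditioned on its value, or that of its inverse, at a given vector, it remains uniform between the orthogonal complements. By induction, given the first $\tau$ rounds, the restrictions $U_j:S_j(\tau)^\perp\to\hat S_j(\tau)^\perp$ are independent and uniformly distributed. Given also $U_0,\dots,U_{j-1}$, the component of $u_i^j$ in $\hat S_j(\tau)^\perp$ is thus uniform on a sphere of radius at most one.

Let $Y$ be a subspace of dimension at most $K$ that is determined by the first $\tau$ rounds. The projection of that component onto $Y$ has mean square at most $K/(D-K)$. With $\zeta=\min\{\xi/(K+1),1/(2K^2)\}$, Markov's inequality shows that

$$\|\Pi_Yu_i^j\|\le\nu_i^j(\tau)+\zeta \tag{4.5}$$

fails with probability at most $K/((D-K)\zeta^2)$. For all $i,j,\tau$ we apply this to the following subspaces:

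(i) $\hat S_j(\tau+1)$, if round $\tau+1$ probes $U_j$ backward;

(ii) $S_{j+1}(\tau+1)$, if round $\tau+1$ is a forward round and $j<J$;

(iii) the span of $x^j$, if $x$ is named as an iterate or returned directly after round $\tau$;

(iv) the span of $(Ax)^j$, if round $\tau$ is an extra round and $j\ge1$.

There are at most $4T(J+1)(K+1)$ such events. For large $D$ they all hold with probability at least $9/10$, and we now assume that they do.

We claim that $\nu_i^j(\tau)\le\tau\zeta$ whenever $(i,j)$ is hidden after round $\tau$. This is clear for $\tau=0$. Suppose $(i,j)$ is hidden after round $\tau+1$, and hence also after round $\tau$. If round $\tau+1$ does not probe $U_j$, then $\nu_i^j$ is unchanged. If it probes $U_j$ backward, the claim follows from (i). If it probes $U_j$ forward and $j\ge1$, then $(i,j-1)$ was hidden after round $\tau$, and (ii) gives

$$\nu_i^j(\tau+1)\le\nu_i^{j-1}(\tau)+\zeta\le(\tau+1)\zeta .$$

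In the remaining case, $j=0$ and the round releases some $u_l$ with $l\ne i$. Write $\Pi=\Pi_{S_0(\tau)}$. Both $\|\Pi e_i\|$ and $\|\Pi e_l\|$ are at most $K\zeta\le1/2$. The space $S_0$ gains the unit vector along $e_l-\Pi e_l$. Its inner product with $e_i$ has modulus at most $2|e_i^\top\Pi e_l|\le2K^2\zeta^2\le\zeta$. This proves the claim, and (4.4) follows from (iii) and (iv). □

We can now relate the work spent on each direction to the change in the constraint values.

**Lemma 4** *Suppose that the event of Lemma 3 occurs and that a method of order $p$ returns an $\varepsilon$-solution within $N$ calls. Then $u_1,\dots,u_T$ are released at iterates with indices $k_1<\dots<k_T$. If the method makes $m<J$ Jacobian products between iterates $k_i$ and $k_{i+1}$, then*

$$\|c_{k_{i+1}}-c_{k_i}\|\ge\frac{\varepsilon q^m}{4\chi}. \tag{4.6}$$

*Proof* By (4.3) and (4.4), neither an iterate nor the returned point activates an unreleased vector. Hence each iterate releases at most one vector, and the iterate that releases $u_{i+1}$ activates $u_i$. The returned point activates $u_T$, so all $T$ vectors have been released.

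Write $x=x_{k_{i+1}}$, $c'=Ax$, $c=c_{k_i}$ and $j=m+1\le J$. The pair $(i,j)$ is hidden when $x$ is named. Define $y$ by $y^l=(1+q)q^{j-l}u_i^l$ for $1\le l\le j$, with all other blocks zero. Then $\|y\|^2\le(1+q)^2/(1-q^2)=\chi$. By (4.1), the sum defining $y^\top c'$ telescopes:

$$y^\top c'=(u_i^j)^\top x^j-\gamma q^mu_i^\top x^0 .$$

Solving the recursion in (4.1) for $x^j$ and using the Cauchy–Schwarz inequality gives $\|x^j\|\le\gamma q^m\|x^0\|+\sqrt\chi\|c'\|$. From (4.4), (4.3) and $\xi\le1/(4R)$ we obtain

$$|y^\top c'|\ge\gamma q^m\big(|u_i^\top x^0|-\xi\|x^0\|\big)-\xi\sqrt\chi\|c'\|\ge\tfrac14\gamma q^m\bar\varepsilon-\xi\sqrt\chi\|c'\|.$$

The vector $c$ was computed in an extra round before $u_i$ was released. Applying (4.4) to each of its blocks gives $|y^\top c|\le\xi\sqrt\chi\|c\|$. Therefore, using Lemma 1 and $\ell\ge1$,

$$\|c'-c\|\ge\frac{|y^\top c'|-|y^\top c|}{\sqrt\chi}\ge\frac{\varepsilon q^m}{3\chi}-\frac{2\xi}{\pi_{-1}}.$$

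The choice of $\xi$ now yields (4.6). □

**Theorem 4.1** *Let $\chi\ge2$, $p\in[1,2]$, $0<\varepsilon\le a$ and $N\ge1$. For every matrix-free method of order $p$, there is a problem in $\mathcal P(\chi,0)$ on which the following holds with probability at least $9/10$. If the method returns an $\varepsilon$-solution within $N$ calls, then it has used at least $a\varepsilon^{-2}$ iterates and at least*

$$a\,\chi\,\varepsilon^{-2}\log\left(\frac{a\,(\sigma\eta\pi_{-1})^{1/p}}{\chi\,\varepsilon^{2/p-1}}\right) \tag{4.7}$$

*Jacobian products.*

*Proof* The dimension $D$ in Lemma 3 does not depend on the random bits. By Fubini's theorem, we can therefore fix $U_0,\dots,U_J$ so that the event of that lemma has probability at least $9/10$ over those bits. On this event, Lemma 4 shows that a successful run has at least $T\ge1/(384\,\ell\varepsilon^2)\ge8a\varepsilon^{-2}$ iterates.

The same bound on $T$ shows that $\Lambda$ is at least the argument of the logarithm in (4.7). We may thus assume $\Lambda>1$. Then $m<J$ implies $q^m>1/\Lambda$. By (4.6), each interval $[k_i,k_{i+1}]$ with fewer than $J$ products contributes more than $4V/T$ to the sum in (3.1). There are fewer than $T/4$ such intervals, so at least $T-1-T/4\ge T/2$ intervals contain $J$ or more products.

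Finally, $\log(1/q)\le2/(\chi-1)\le4/\chi$. The number of products is therefore at least $TJ/2\ge(T\chi/8)\log\Lambda$, which is at least (4.7). □

For $p=1$, the bound (4.7) is $a\chi\varepsilon^{-2}\log(a\sigma\eta\pi_{-1}/(\chi\varepsilon))$. When the Jacobian is ill-conditioned, this separates methods of order 1 from other matrix-free methods by a power of $\varepsilon$. The comparison below uses the known quadratic penalty approach; cf. [8].

**Corollary 4.2** *Fix $\sigma,\eta,\pi_{-1}$, let $\varepsilon$ be small, and set $\chi=\min\{a\sigma\eta\pi_{-1}/e,\,1/3\}/\varepsilon$. Consider the problems in $\mathcal P(\chi,0)$ for which $\|g(x)+A^\top\lambda\|\le\varepsilon$ implies $\|\lambda\|\le1$. A method of order 1 needs a budget of $\Omega(\varepsilon^{-3})$ calls to find an $\varepsilon$-solution of each of them with probability $1/2$. An unrestricted matrix-free method needs only $O(\varepsilon^{-5/2}\log(1/\varepsilon))$.*

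*Proof* For problem (4.1), inequality (4.2) shows that $\|g+A^\top\lambda\|\le\varepsilon$ implies $\|A^\top\lambda\|\le3\varepsilon$. Hence $\|\lambda\|\le3\chi\varepsilon\le1$, and the lower bound follows from the proof of Theorem 4.1.

For the upper bound we use [3, Lemma 3.1]. Suppose a function has Hessian between $-I$ and $L_1I$, with $L_1\ge1$, and initial optimality gap at most one. Then a point with gradient norm at most $\varepsilon\le1$ can be found with $O(\sqrt{L_1}\,\varepsilon^{-2}\log(2+L_1/\varepsilon))$ gradient evaluations. Apply this to $f(x)+\|Ax\|^2/(2\varepsilon)$, with $L_1=1+1/\varepsilon$. At the resulting point, $\lambda=Ax/\varepsilon$ satisfies $\|g+A^\top\lambda\|\le\varepsilon$. Thus $\|\lambda\|\le1$, which means $\|Ax\|\le\varepsilon$. □

## 5 An inexact Newton method that attains the bound

We now allow nonlinear constraints. At a feasible point, a residual $r_k$ costs $\pi\|r_k\|$ in the model, while a tangential step may gain only about $\varepsilon^2$. This is what forces accurate solves. At an infeasible point, the same residual can be paid for by removing part of the existing violation. Our method therefore spends a fraction of each model reduction on building up a violation of order $\varepsilon^{2/p}$, and then maintains it.

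The inner solver is a Chebyshev filter, as in [12,14]. Let $m=\lceil\chi\rceil$, and define the polynomial $Q$ of degree $m$ by

$$Q(s^2)=\frac{\sin((2m+1)\arcsin s)}{(2m+1)s}.$$

Then $Q(0)=1$. On $[1/\chi,1]$ we have $|sQ(s^2)|\le1/(2\chi)$, and hence $|Q(s^2)|\le1/2$. Let $P_k$ be the projector onto the null space of $A_k$. For $j\ge1$,

$$\chi\|A_kQ(A_k^\top A_k)^jv\|\le2^{-j}\|(I-P_k)v\|,\qquad\|Q(A_kA_k^\top)^j\|\le2^{-j}. \tag{5.1}$$

Each application of $Q$ takes $O(\chi)$ calls. Since $Q(0)=1$, the vectors $\lambda_{k+1}$ and $v_k$ below are obtained at the same order of cost.

**Algorithm MV** *(inexact Newton with a maintained violation)*

Given $p\in[1,2]$ and $\varepsilon,b\in(0,1)$, set $\pi=3\chi$, $L=1+3\chi M$, $w=L/b^2$, $x_0=0$ and $\lambda_0=0$. For $k=0,1,2,\dots$:

1. Set $\omega_k=w\chi\|c_k\|$ and $\vartheta_k=b\varepsilon^2/4+\min\{\omega_k/64,\ b\varepsilon\}$.
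2. Find the least $j_k\ge1$ for which $\tilde z_k=Q(A_k^\top A_k)^{j_k}(g_k+A_k^\top\lambda_k)$ satisfies $\chi\|A_k\tilde z_k\|\le\vartheta_k$. Write $\tilde z_k=g_k+A_k^\top\lambda_{k+1}$. If $\|\tilde z_k\|\le\varepsilon$, return $(x_k,\lambda_{k+1})$.
3. Compute $v_k$ in the range of $A_k^\top$ with $c_k+A_kv_k=Q(A_kA_k^\top)^6c_k$.
4. Let $\bar v_k$ be the positive multiple of $A_k^\top e_1$ with $w\chi\|A_k\bar v_k\|=b\|\tilde z_k\|^{2/p}$.
5. Set $d_k=-\tilde z_k/w+v_k+\mu_k\bar v_k$, where $\mu_k$ is the largest number in $[0,1]$ for which $\Delta m_k(d_k;\pi)\ge3\|\tilde z_k\|^2/(4w)$. Set $x_{k+1}=x_k+d_k$.

We regard $(d_k,\lambda_{k+1}-\lambda_k)$ as an inexact Newton step with $W_k=wI$. The residual $r_k$ is affine in $\mu_k$, so step 5 needs no further calls.

For the analysis, let $z_k=P_kg_k=g_k+A_k^\top y_k$, where $y_k$ is the least squares multiplier. Set

$$s_k=\|z_k\|,\qquad\hat s_k=s_k^{2/p},\qquad\beta_k(r)=\pi\|r\|-y_k^\top r .$$

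The number $\beta_k(c_k)$ is the gap between $\phi$ and Fletcher's multiplier function $f_k+y_k^\top c_k$ [7]. In the next three proofs, $O(\cdot)$ hides only absolute constants.

We first check that the steps pass the acceptance tests.

**Lemma 5** *Let $b$ be sufficiently small, depending only on $\kappa,\theta,\eta$. On any problem in $\mathcal P(\chi,M)$, every iterate satisfies*

$$\phi(x_k;\pi)\le\phi(0;\pi),\qquad\omega_k\le8b\hat s_k. \tag{5.2}$$

*In every iteration that does not return, $\mu_k$ exists and $s_k\ge\varepsilon/2$. Conditions (2.1), (2.2) and (2.4) hold with $\pi_k=\pi$ and $\alpha_k=1$, and $\phi$ decreases by at least $s_k^2/(2w)$. For $p=1$, each such iteration is a valid iteration of Algorithm INS.*

*Proof* We use induction, noting that (5.2) holds for $k=0$. Assume (5.2) at an iteration that does not return, and drop the index $k$. Assumption 1(a) gives $\|g\|^2\le2(f-\inf f)\le2$. Hence $s\le\sqrt2$, $\|y\|\le\sqrt2\chi$, and

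$$s^2/\sqrt2\le\hat s\le\sqrt2s,\qquad\chi\|r\|\le\beta(r)\le5\chi\|r\|\quad\text{for all }r. \tag{5.3}$$

Also $\|\tilde z-z\|\le\chi\|A\tilde z\|\le2b\varepsilon<2b\|\tilde z\|$. Thus $s\le\|\tilde z\|=(1+O(b))s$, and $s\ge\varepsilon/2$.

Let $d(\mu)$ be the step with coefficient $\mu$, and let $r(\mu)=c+Ad(\mu)$. By (5.1) and (5.2),

$$w\chi\|r(0)\|\le\vartheta+\omega/64\le b\varepsilon^2/4+\omega/32\le\tfrac12b\|\tilde z\|^{2/p}. \tag{5.4}$$

Step 4 then gives

$$w\chi\|r(\mu)\|\le2b\hat s\quad(0\le\mu\le1),\qquad w\chi\|r(1)\|\ge\tfrac12b\hat s. \tag{5.5}$$

Since $g=z-A^\top y$ and $z^\top d(\mu)=-s^2/w$, we have the identity

$$\Delta m(d(\mu);\pi)=s^2/w+\beta(c)-\beta(r(\mu)). \tag{5.6}$$

By (5.3) and (5.4), $w\beta(r(0))\le O(bs^2)+5\omega/32\le O(bs^2)+w\beta(c)$. Hence $\mu=0$ satisfies the inequality in step 5, and $\mu_k$ exists.

The vector $v+\mu_k\bar v$ lies in the range of $A^\top$, so its norm is at most $\chi(2\|c\|+\|A\bar v\|)=O(bs/w)$. Therefore

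$$\|d\|=(1+O(b))s/w,\qquad\|\rho\|=w\|v+\mu_k\bar v\|=O(bs),\qquad\|r\|=O(bs).$$

As $\|g+A^\top\lambda\|\ge s$, this proves (2.2).

Next, $E=O(b\hat s/(w\chi))$ and $w\chi\ge1$, so $\pi E^p=O(bs^2/w)$. For small $b$ we have $w>2\theta$. The right side of (2.1) is then $(\frac12+O(b))s^2/w$, while the left side is at least $3s^2/(4w)$. This proves (2.1). Moreover,

$$\phi(x+d;\pi)-\phi(x;\pi)\le-\Delta m+\tfrac12L\|d\|^2\le-(1-O(b^2))\Delta m, \tag{5.7}$$

which gives (2.4) and the stated decrease.

To complete the induction, let $g'=g_{k+1}+A_{k+1}^\top y$. Then

$$\|g'-z\|\le(1+\sqrt2\chi M)\|d\|,\qquad\|(I-P_{k+1})z\|\le\chi\|A_{k+1}z\|\le\sqrt2\chi M\|d\|.$$

Since $z_{k+1}=P_{k+1}g'$ and $A_{k+1}^\top(y-y_{k+1})=(I-P_{k+1})g'$, it follows that

$$\max\{\|z_{k+1}-z\|,\ \|A_{k+1}^\top(y_{k+1}-y)\|\}\le L\|d\|=O(b^2s). \tag{5.8}$$

In addition,

$$w\chi\|c_{k+1}-r\|\le\tfrac12w\chi M\|d\|^2=O(b^2s^2). \tag{5.9}$$

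Combining (5.3), (5.5), (5.8) and (5.9) gives $\omega_{k+1}\le3b\hat s\le8b\hat s_{k+1}$.

Finally, let $p=1$. The step passes Termination Test I of [2], and $\pi\|c\|$ and $\pi\|r\|$ are both $O(bs^2/w)$. Hence

$$D\phi(d;\pi)\ge-\Delta m-2\pi\|r\|\ge-(1+O(b))\Delta m .$$

By (5.7), the line search of [2] accepts the unit steplength. Also $g^\top d+\frac12w\|d\|^2=-(\frac12+O(b))s^2/w<0$, so the update rule [2, (4.5)] leaves $\pi$ unchanged. □

The next lemma shows that the violation builds up and then stays large.

**Lemma 6** *For sufficiently small $b$, every iterate satisfies $\omega_k\ge\min\{k\varepsilon^2,\ b\varepsilon^{2/p}\}/100$.*

*Proof* Let $B_k=w\beta_k(c_k)$, so that $B_0=0$ and $B_k\le5\omega_k$. By (5.8), $\|y_{k+1}-y_k\|=O(\chi b^2s_k)$. The function $\beta_{k+1}$ has Lipschitz constant at most $5\chi$. Using (5.5) and (5.9),

$$B_{k+1}\ge w\beta_k(r_k)-w\|y_{k+1}-y_k\|\|r_k\|-5w\chi\|c_{k+1}-r_k\|\ge w\beta_k(r_k)-O(b^2s_k^2).$$

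If $\mu_k<1$, equality holds in step 5. Then (5.6) gives $w\beta_k(r_k)=B_k+s_k^2-\frac34\|\tilde z_k\|^2$, and so

$$B_{k+1}\ge B_k+s_k^2/5\ge B_k+\varepsilon^2/20 .$$

If $\mu_k=1$, then (5.3) and (5.5) give $B_{k+1}\ge b\hat s_k/4\ge b\varepsilon^{2/p}/16$. By induction, $B_k\ge\min\{k\varepsilon^2,b\varepsilon^{2/p}\}/20$. □

We are now in a position to count the calls.

**Theorem 5.1** *Let $p\in[1,2]$ and $\varepsilon\in(0,1)$, and fix a sufficiently small $b$ depending only on $\kappa,\theta,\eta$. On every problem in $\mathcal P(\chi,M)$, the steps of Algorithm MV satisfy (2.1), (2.2) and (2.4) with $\pi_k=3\chi$. The algorithm returns an $\varepsilon$-solution after at most*

$$C\,\chi(1+\chi M)\,\varepsilon^{-2}\big(1+(2-p)\log(1/\varepsilon)\big)$$

*calls, where $C$ depends only on $\kappa,\theta,\eta$.*

*Proof* By Lemma 5, the iterations that do not return satisfy $\sum_ks_k^2\le2w$ and $s_k\ge\varepsilon/2$. There are thus at most $8w/\varepsilon^2$ of them. On return we have $s_k\le\|\tilde z_k\|\le\varepsilon$, and (5.2) gives $\|c_k\|\le\varepsilon$.

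Iteration $k$ takes $O(\chi j_k)$ calls. By (5.1), $j_0=O(\log(2/(b\varepsilon)))$. For $k\ge1$ we have

$$\|A_{k-1}^\top(\lambda_k-y_{k-1})\|=\|\tilde z_{k-1}-z_{k-1}\|\le2b\varepsilon .$$

Together with (5.8), this gives

$$\|(I-P_k)(g_k+A_k^\top\lambda_k)\|=\|A_k^\top(\lambda_k-y_k)\|\le2b\varepsilon(1+\chi M\|d_{k-1}\|)+L\|d_{k-1}\|=O(bs_{k-1}).$$

Lemma 6 implies $\vartheta_k\ge b\min\{(k+1)\varepsilon^2,\varepsilon^{2/p}\}/6400$. Hence, by (5.1),

$$j_k\le O(1)+\log_2\frac{2s_{k-1}}\varepsilon+\Big(\frac2p-1\Big)\log_2\frac1\varepsilon+\max\Big\{0,\log_2\frac1{(k+1)\varepsilon}\Big\}.$$

The second term sums to at most $\sum_k4s_{k-1}^2/\varepsilon^2\le8w/\varepsilon^2$. The last term sums to $O(1/\varepsilon)$. Since $2/p-1\le2-p$ and $w=(1+3\chi M)/b^2$, the result follows. □

Let $N_p(\varepsilon)$ be the least $N$ such that some method of order $p$ returns an $\varepsilon$-solution within $N$ calls, with probability at least $1/2$, on every problem in $\mathcal P(\chi,M)$. The two bounds determine this quantity up to constants.

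**Theorem 5.2** *Fix $\chi\ge2$, $M\ge0$, $\sigma,\eta\in(0,1)$ and $0<\pi_{-1}\le3\chi$. For $0<\varepsilon\le a$ and $p\in[1,2]$,*

$$N_p(\varepsilon)=\Theta\Big(\varepsilon^{-2}\big(1+(2-p)\log(1/\varepsilon)\big)\Big),$$

*with constants independent of $\varepsilon$ and $p$. If $M=0$, $\pi_{-1}=3\chi$ and $\varepsilon\le(a\sigma\eta)^2$, then*

$$N_1(\varepsilon)=\Theta\big(\chi\,\varepsilon^{-2}\log(1/\varepsilon)\big),$$

*with constants that are also independent of $\chi$.*

*Proof* The upper bounds follow from Theorem 5.1 with $\kappa=\theta=1/2$.

For the lower bounds, apply Theorem 4.1 with $N=N_p(\varepsilon)$. An event of probability $1/2$ meets one of probability $9/10$, so $N_p(\varepsilon)$ is at least both $a\varepsilon^{-2}$ and (4.7). The logarithm in (4.7) is at least $\frac12(2-p)\log(1/\varepsilon)-C'$, with $C'$ independent of $p$ and $\varepsilon$. Taking the larger of the two bounds proves the first statement. Under the hypotheses of the second, the logarithm equals $\log(3a\sigma\eta/\varepsilon)\ge\frac12\log(1/\varepsilon)$. □

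## 6 Final remarks

In the worst case, the Model Reduction Condition of [2] requires the same order of work as computing every projection to high accuracy. This is already so for linear constraints with condition number at most two. The cause is the first power in the term $\sigma\pi_kE_k$. With the second power, a method can decrease the same exact penalty function at every step, pass the same residual test, and use a number of products per iteration that is bounded in the amortized sense of Theorem 5.1.

The lower bound has limits. The dimension of the hard problems grows with $N$ and $1/\varepsilon$, and their third derivatives are not bounded uniformly in $\varepsilon$. The bound does not cover nonmonotone or corrected steps that violate (2.3)–(2.4), decreasing penalty parameters, gradients evaluated away from the iterates, or preconditioners built from the entries of the Jacobian.

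Algorithm MV is meant to show that the lower bound is sharp, and we have not tested it numerically. It needs a feasible starting point and the constants $\chi$ and $M$, and it takes $W_k$ to be a multiple of the identity. We leave open whether the condition of order 2 gives the same savings with indefinite Hessians and infeasible starting points.
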